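# Optimal Deterministic Method of Centers for Smooth Convex Optimization with Nearly Feasible Evaluations

Claude

*Autonomous unpublished manuscript*

**Abstract** We study convex programs with $L$-Lipschitz gradients on a set of radius $D$. Some of the constraints hold at the initial point and must hold within a tolerance $\eta\ge\epsilon$ at every point where the functions are evaluated. No constraint qualification and no bound on gradients or multipliers is assumed. For small $\epsilon$ and unrestricted dimension, we determine up to absolute constants how many evaluations a deterministic first-order method needs to find an $\epsilon$-solution. For $\eta=\epsilon$ and $K=\sqrt{LD^2/\epsilon}$, the answer is $\Theta(K\sqrt{\log K})$ if the optimal value is known and $\Theta(K\log K)$ if it is not. In both cases, staying nearly feasible costs a factor of exact order $\sqrt{\log K}$.

**Key words** constrained optimization, method of centers, feasible methods, oracle complexity, lower bounds.

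**Classification** AMS(2020) 90C25, 90C30, 90C60

## 1. Introduction

A method of centers [1] solves a constrained problem through a distance function such as $\max\{f-t,\,g_j\}$, with a varying level $t$. Shi, Zhou and Hu [2] divide the constraints into those which every iterate has to satisfy and those which may be violated on the way. They obtain a method which keeps the first group, needs no penalty factor, and is globally convergent under nondegeneracy. This raises the question of what it costs to put a constraint in the first group.

For smooth convex problems, the fastest known methods may evaluate the functions at infeasible points. If the optimal value is known, $O(\sqrt{LD^2/\epsilon})$ evaluations suffice [3]. Otherwise the published bounds contain either the Lagrange multipliers [4] or a logarithm of the initial gap divided by $\epsilon$ [3, 5]. Methods with feasible iterates or evaluations [6–9] are analysed under strict feasibility or a related qualification, and their rate bounds depend on it. We know of no published lower bound showing that feasible evaluations are more expensive for this class.

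The problem studied here is

$$\text{(NP)}\qquad f^*=\min\{f(x)\mid x\in X,\ g_j(x)\le0,\ j\in J_1\cup J_2\},$$

with finite index sets $J_1,J_2$, under the following assumption.

**(H)** $X\subset\mathbb R^d$ is compact and convex, contains $x^0$, and lies in the ball of radius $D$ about $x^0$. The functions $f,g_j$ are convex with $L$-Lipschitz gradients on $X$. The problem is feasible, and $g_j(x^0)\le0$ for $j\in J_1$.

A method knows $X,x^0,L,D,J_1,J_2$. A *query* at $y\in X$ returns the values and gradients of all the functions. Put $\varphi(y)=\max\{0;\ g_j(y),\ j\in J_1\}$. A method is *$\eta$-feasible* if $\varphi(y)\le\eta$ at each of its queries, on every problem satisfying (H). The value $\eta=\infty$ means no restriction. An *$\epsilon$-solution* is a point $x\in X$ with $f(x)\le f^*+\epsilon$ and $g_j(x)\le\epsilon$ for all $j$.

Let $N(\epsilon,\eta)$ be the least number of queries with which a deterministic $\eta$-feasible method finds an $\epsilon$-solution of every such problem, in every dimension. Let $N_0(\epsilon,\eta)$ be the same number when $f^*$ is given. Put $\ell=\ln(LD^2/\epsilon)$. Theorems 3.1 and 4.1 show that, if $\epsilon/(LD^2)$ is below an absolute constant and $\epsilon\le\eta\le\infty$, then

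$$N_0(\epsilon,\eta)=\Theta\left(\sqrt{LD^2\Big(\frac1\epsilon+\frac\ell\eta\Big)}\right),\qquad N(\epsilon,\eta)=\Theta\left(\sqrt{LD^2\,\ell\,\Big(\frac1\epsilon+\frac\ell\eta\Big)}\right).\tag{1.1}$$

All implied constants in this paper are absolute. With $K=\sqrt{LD^2/\epsilon}$, the extreme cases are as follows.

| | $f^*$ known | $f^*$ unknown |
|---|---|---|
| $\eta=\epsilon$ | $K\sqrt{\log K}$ | $K\log K$ |
| $\eta=\infty$ | $K$ | $K\sqrt{\log K}$ |

Our subject is the dependence on $\eta$. The unrestricted row, whose first entry is classical, follows from the same proofs and serves for comparison. The cost of feasibility and the cost of an unknown level multiply. The former disappears exactly when $\eta$ is at least of order $\epsilon\ell$.

The averaging and projection in our basic step come from accelerated level methods [3, 10]. Running one method for a whole interval of levels is in the spirit of parametric search [11]. The lower bound smooths a maximum of adaptively chosen affine functions, as in [12]. To these ideas we add a feasible guide point which makes long steps safe, a recursive search for the level, and a resisting oracle which uses the feasibility of past queries to restart itself.

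## 2. Definitions and Notations

In Sections 2 and 3 we normalize $x^0=0$ and $L=D=1$, so that $\ell=\ln(1/\epsilon)$. Replacing $\eta$ by $\min\{\eta,\epsilon\ell\}$ changes the expressions in (1.1) by a factor of at most $\sqrt2$. We therefore assume $\epsilon\le\eta\le\epsilon\ell$.

Put $\omega=1$ if $f^*$ is known, and $\omega=\lceil\ell\rceil$ otherwise. Define $\tau_0$, a power of two $n$, and $\rho$ by

$$\tau_0=\frac\eta{40},\qquad 2\sqrt{\omega\ell/\tau_0}\le n<4\sqrt{\omega\ell/\tau_0},\qquad \rho=\frac1{n\sqrt{\tau_0}}.\tag{2.1}$$

We have to show that $O(n)$ queries suffice. Since $\epsilon$ is small and $\tau_0\le\epsilon\ell$,

$$n\tau_0\le2^{-14},\qquad \omega\le n/4,\qquad 128\,n^{-1/2}\le\rho\le1.\tag{2.2}$$

Let $h$ be one of the functions $f-t$, $g_j$, and write $h_y(u)=h(y)+\nabla h(y)^T(u-y)$. For $x,y,u\in X$ and $\theta\in[0,1]$, convexity and smoothness give

$$h_y(u)\le0\ \Longrightarrow\ h((1-\theta)x+\theta u)\le(1-\theta)h(x)+\tfrac12\|(1-\theta)x+\theta u-y\|^2.\tag{2.3}$$

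Denote

$$C_1(y)=\{u\mid (g_j)_y(u)\le0,\ j\in J_1\},$$
$$C(y,t)=\{u\mid f_y(u)\le t;\ (g_j)_y(u)\le0,\ j\in J_1\cup J_2\}.$$

**Definition 2.1** *A primal state is a triple $P=(x,\alpha,\tau)$ obtained from $P_0=(0,1,\tau_0)$ by finitely many updates. An update of weight $a\in[1,\omega]$ towards $u\in X$ uses $\theta=an\tau/\omega$ and sets*

$$x^+=(1-\theta)x+\theta u,\quad \alpha^+=(1-\theta)\alpha,\quad \tau^+=\begin{cases}\tau,&\alpha>\epsilon,\\(1-\theta/2)\tau,&\alpha\le\epsilon.\end{cases}$$

*The state carries an integer credit $s\ge0$, not larger than the sum of the weights used. It is valid at the level $t$ if $h(x)\le\alpha h(0)+\tau$ for $h=f-t$ and for all $h=g_j$.*

**Definition 2.2** *For a closed convex set $Q\subseteq X$, let $z(Q)$ be its point of least norm and $m(Q)=n\|z(Q)\|^2$, with $m(\emptyset)=\infty$. A dual state is such a set with an integer credit $B$, $0\le B\le m(Q)$. It is valid at $t$ if $Q$ contains every feasible point $u$ of (NP) with $f(u)<t$.*

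Credits may always be lowered. A primal state valid at $t$ is valid at all higher levels, and it satisfies $\varphi(x)\le\tau_0$. A dual state valid at $t$ is valid at all lower levels, and if $B>n$, then $t\le f^*$. The projection inequality gives

$$n\|z(Q')-z(Q)\|^2\le m(Q')-m(Q)\qquad\text{for }\emptyset\ne Q'\subseteq Q.\tag{2.4}$$

The method also keeps a single *guide point* $p\in X$, initially $0$. It is shared by all procedures and is never reset.

**Procedure STEP$(t,a,b)$** acts on a primal and a dual state, both valid at $t$. To *cut* with a set means to replace $Q$ by its intersection with that set. If $m(Q)\ge B+b$ at the start or after any cut, the procedure stops at once and sets $B:=B+b$. This is the *dual outcome*.

A STEP is *long* with $(a,b)=(\omega,1)$, *short* with $(a,b)=(1,\omega)$, or *unit* with $(a,b)=(1,1)$. Short and unit STEPs are used only when $\omega=\lceil\ell\rceil$.

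**Step 1** (long STEPs only) While $\|z(Q)-p\|>\rho$, make the following *move*.

- Query $p$ and cut with $C_1(p)$. Put $z'=z(Q)$ and $\vartheta=\sqrt{\tau_0}/\|z'-p\|$.
- Query $y=(1-\vartheta)p+\vartheta z'$ and cut with $C_1(y)$.
- Set $p:=(1-\vartheta)p+\vartheta z''$, where $z''=z(Q)$ is called the *target* of the move.

**Step 2** Put $\theta=an\tau/\omega$. Query $\hat y=(1-\theta)x+\theta p$, cut with $C_1(\hat y)$, and put $z'=z(Q)$.

**Step 3** Query $y=(1-\theta)x+\theta z'$.

**Step 4** Cut with $C(y,t)$. Update $P$ with weight $a$ towards $z''=z(Q)$, and set $s:=s+a$. This is the *primal outcome*.

**Lemma 2.1** *STEP preserves the inequality $\varphi(p)\le\tau_0$ and the validity of both states at $t$. All its queries lie in $X$ and satisfy $\varphi\le\eta$.*

**Proof** By convexity, no cut removes a feasible point with $f\le t$, so the dual state stays valid. By (2.4), any two of the points $z(Q)$ used in one STEP are within $\sqrt{b/n}$ of each other.

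In a move we thus have $\|z'-p\|\ge\rho/2$, so $\vartheta\le2n\tau_0\le1/2$. By (2.3), its second query has $\varphi\le\frac32\tau_0$. The new guide point has
$$\varphi\le(1-\vartheta)\tau_0+\vartheta^2/(2n)\le\tau_0.$$

In Step 2, $\varphi(\hat y)\le\tau_0$ by convexity. In Step 3, (2.3) gives $\varphi(y)\le\tau_0+\frac12\theta^2\|z'-p\|^2$. In a long STEP, $\theta\le n\tau_0$ and $\|z'-p\|\le2\rho$. In the other STEPs, $\theta\le n\tau_0/\omega\le4\sqrt{\tau_0}$ and $\|z'-p\|\le2$. In either case $\varphi(y)\le33\tau_0<\eta$.

In Step 4, we have $\|z''-z'\|^2\le b/n$ and $ab\le\omega$. Hence (2.3) gives
$$h(x^+)\le(1-\theta)(\alpha h(0)+\tau)+\frac{\theta^2b}{2n}\le\alpha^+h(0)+\Big(1-\frac\theta2\Big)\tau\le\alpha^+h(0)+\tau^+.\qquad\square$$

**Lemma 2.2** *If $P$ is valid at some $t\le f^*$ and has credit $s\ge n$, then $v=x/(1-\alpha)$ is an $\epsilon$-solution.*

**Proof** While $\alpha>\epsilon$, an update of weight $a$ multiplies $\alpha$ by at most $\exp(-an\tau_0/\omega)$. These updates therefore have total weight at most $\ell\omega/(n\tau_0)+\omega\le n/2$. Each later update increases $1/\tau$ by at least $an/(2\omega)$. Thus $\alpha\le\epsilon$ and
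$$1/\tau\ge n^2/(4\omega)\ge\ell/\tau_0\ge40/\epsilon.$$

The point $v$ is a convex combination of the points $u$ used in the updates, so $v\in X$. By smoothness,
$$\alpha h(0)+(1-\alpha)h(v)\le h(x)+\tfrac12\alpha(1-\alpha)\|v\|^2.$$
Validity now gives $h(v)\le\tau/(1-\alpha)+\alpha/2\le\epsilon$ for $h=f-t$ and $h=g_j$. $\square$

Let $q$ be the largest power of two with $7\sqrt{q/n}\le\rho/16$. By (2.2), $q\ge1$, and $q=\Theta(n\rho^2)$. A *run* is a sequence of STEPs, each acting on the states left by the preceding one.

**Lemma 2.3** (1) *Divide the targets of the completed moves, in order of time, into consecutive nonempty groups. Suppose that the $i$-th group lies within $\rho/16$ of its first member $c_i$. Then the number of completed moves is at most*
$$4n\rho\Big(1+\sum_i\|c_{i+1}-c_i\|\Big).$$
*Moreover, every STEP terminates.*

(2) *Divide a run of $k$ long STEPs into pieces of $q$ consecutive STEPs, the last possibly shorter, and group the targets by pieces. These groups satisfy the condition in (1), and their sum $\sum\|c_{i+1}-c_i\|$ is $O(k/(n\rho))$.*

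**Proof** (1) A move carries $p$ towards $z''$ over a distance $\vartheta\|z''-p\|\ge\sqrt{\tau_0}/2$. Along this segment the distance to $z''$ is at least $\rho/4$, while $\|z''-c_i\|\le\rho/16$. So the distance to $c_i$ decreases at a rate of at least
$$\frac{1/4-1/16}{1/4+1/16}>\frac12.$$
Each move therefore lowers $\|p-c_i\|$ by at least $\sqrt{\tau_0}/4=1/(4n\rho)$. Initially $\|p-c_1\|\le1$, and a change of group adds at most $\|c_{i+1}-c_i\|$. This proves the bound. The targets of one STEP are within $n^{-1/2}$ of each other, so the same decrease shows that its loop is finite.

(2) A long STEP adds at most $1$ to $B$. By (2.4), targets in STEPs numbered $i\le i'$ are within $\sqrt{(i'-i+1)/n}$. This is at most $\rho/16$ within a piece, and at most $\rho+(i'-i)/(n\rho)$ if $i<i'$. The sum has at most $k/q$ terms, so it is at most $k\rho/q+k/(n\rho)$. $\square$

## 3. Algorithm and Its Complexity

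**Algorithm 1** ($f^*$ known) Start from $P_0$ and $Q=X$, with zero credits. Make long STEPs at the level $f^*$ until $s\ge n$. Output $x/(1-\alpha)$.

When $f^*$ is unknown, we need two further procedures.

**Procedure TEST$(t,w)$** is given a positive integer $w$ and two states valid at $t$. From separate copies of these states, it starts a run of long STEPs and a run of short STEPs at the level $t$. A *round* consists of one STEP of each run. The procedure stops after the first round in which one of the four credits has grown by at least $w$ in total.

It returns the primal state $P^+$ and the dual state $Q^+$ with the largest credits. Let $\Delta s$ and $\Delta B$ be their gains, so that $\max\{\Delta s,\Delta B\}\ge w$. The *overlap* of the test is $\lambda=\min\{\Delta s,\Delta B,w\}$.

**Lemma 3.1** *A test has at most $1+w/\omega+\lambda$ rounds.*

**Proof** Let there be $k$ rounds. In the first $k-1$, the long run has fewer than $w/\omega$ primal outcomes. Its number of dual outcomes is therefore at least $k-1-w/\omega$, and it is less than $w$. The same holds for the short run with the outcomes exchanged. Hence $\lambda\ge k-1-w/\omega$. $\square$

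**Procedure SEARCH$(r)$** is given an interval $[t_1,t_2]$ and states $P,Q$ valid throughout it, with credits $s,B$. It returns a subinterval $[t_1',t_2']$ and states $P',Q'$, with credits $s',B'$. It also returns:

- if $t_2'<t_2$, an *upper wall*, which is a primal state valid at $t_2'$ with credit $s+2^r$;
- if $t_1'>t_1$, a *lower wall*, which is a dual state valid at $t_1'$ with credit $B+2^r$.

We call $r$ the *rank* of the call. Its *overlap* $\Lambda$ is the sum of the overlaps of all tests made during it, including those in its subcalls.

For $r=0$, carry out a unit STEP at the level $t_2$. If its outcome is dual, return the whole interval and the resulting states. Otherwise undo Step 4, and let $t^\circ$ be the least $t\in[t_1,t_2]$ with $m(Q\cap C(y,t))\le B+1$. It exists by compactness. Update $P$ with weight $1$ towards $z(Q\cap C(y,t^\circ))$. Return $[t^\circ,t_2]$, this state with credit $s+1$, and $Q$ with credit $B$. If $t^\circ>t_1$, the lower wall is the closure of $\bigcup_{t_1\le t<t^\circ}Q\cap C(y,t)$.

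For $r\ge1$, proceed as follows.

**Step 1** Call SEARCH$(r-1)$. If its overlap is less than $2^{r+1}$, call SEARCH$(r-1)$ again on its output. Let $[t_1',t_2']$, $P'$, $Q'$ be the result. For each endpoint that has changed, the last subcall that changed it supplies an *old wall*. Give this wall the credit $s+2^{r-1}$ or $B+2^{r-1}$, respectively.

**Step 2** If $t_2'<t_2$, apply TEST$(t_2',2^r)$ to $P',Q'$.

- If $\Delta s\ge2^r$, take $P^+$ as the upper wall, and replace $Q'$ by $Q^+$ with credit $B'+\lambda$.
- Otherwise return at once the interval $[t_2',t_2]$, with the old upper wall as primal state, the input $Q$ as dual state, and $Q^+$ as lower wall.

**Step 3** If $t_1'>t_1$, apply TEST$(t_1',2^r)$ to $P',Q'$.

- If $\Delta B\ge2^r$, take $Q^+$ as the lower wall, and replace $P'$ by $P^+$ with credit $s'+\lambda$.
- Otherwise return at once the interval $[t_1,t_1']$, with the input $P$ as primal state, the old lower wall as dual state, and $P^+$ as upper wall.

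**Step 4** Return $[t_1',t_2']$, $P'$, $Q'$ and the walls.

**Algorithm 2** ($f^*$ unknown) Query $0$, and put $t_1=f(0)-\|\nabla f(0)\|$ and $t_2=f(0)+\|\nabla f(0)\|+1$. Call SEARCH$(r^*)$, where $2^{r^*}=16n$, with $P_0$, $Q=X$ and zero credits. Output $x/(1-\alpha)$, computed from $P'$ if $s'\ge n$ and from the upper wall otherwise.

**Lemma 3.2** *A call of rank $r$ has the following properties.*

(1) *The returned states are valid on the returned interval, and the walls are as specified. All dual sets occurring in the call are subsets of the input set $Q$. Also $s'\ge s$ and $B'\ge B$.*

(2) $\Lambda\le8\cdot2^r$ *and* $(s'-s)+(B'-B)\ge\max\{2^r/8,\ \Lambda/16\}$.

(3) $B'-B\le2^r+\Lambda$, *and any two targets occurring in the call are within $7\sqrt{2^r/n}$ of each other.*

**Proof** Let $r=0$. The updated primal state is valid at $t^\circ$ by the computation in Lemma 2.1. Each set in the union defining the lower wall has $m>B+1$. The union is convex and contains all feasible points with $f<t^\circ$. Exactly one credit grows by $1$, and there are no tests and no targets. So (1)–(3) hold.

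Let $r\ge1$. Property (1) follows from the induction hypothesis, since a test at $t$ returns states valid at $t$, primal validity extends upwards, and dual validity extends downwards.

After Step 1 the overlap is at most $2^{r+1}+8\cdot2^{r-1}=6\cdot2^r$. The two tests add at most $2\cdot2^r$, so $\Lambda\le8\cdot2^r$. There are two cases.

**Case 1** The call returns in Step 2 or 3. Then one credit is unchanged, and the other has grown by $2^{r-1}\ge\max\{2^r/8,\Lambda/16\}$. This gives (2) and the first part of (3).

**Case 2** The call returns in Step 4. After Step 1, the total gain is at least one sixteenth of the overlap so far. It is also at least $2^r/8$, because either there were two subcalls or the first had overlap at least $2^{r+1}$. Each test adds its overlap to one credit. This gives (2), and the first part of (3) follows by addition.

It remains to locate the targets. We claim that each target is $z(\tilde Q)$ for some $\tilde Q\subseteq Q$ with $m(\tilde Q)<B+10\cdot2^r$. A subcall starts with dual credit at most $B+9\cdot2^{r-1}$, so the claim holds there by induction. A test in Step 2 or 3 starts with dual credit at most $B+9\cdot2^r$, and each of its long STEPs starts with a gain of at most $2^r-1$. This proves the claim. By (2.4), all targets lie within $\sqrt{10\cdot2^r/n}$ of $z(Q)$. $\square$

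**Theorem 3.1** *Let (H) hold, let $\epsilon/(LD^2)$ be below an absolute constant, and let $\eta\ge\epsilon$. Algorithms 1 and 2 are $\eta$-feasible and return $\epsilon$-solutions. Their numbers of queries are, respectively,*
$$O\Big(\sqrt{LD^2(1/\epsilon+\ell/\eta)}\Big)\quad\text{and}\quad O\Big(\sqrt{LD^2\ell\,(1/\epsilon+\ell/\eta)}\Big).$$

**Proof** Both algorithms are $\eta$-feasible by Lemma 2.1. A STEP makes two queries for each completed move and at most two others. So it is enough to prove correctness and to bound the numbers of STEPs and completed moves by $O(n)$.

**Case 1** Algorithm 1. No cut removes an optimal point, so $B\le n$ throughout. There are therefore at most $2n$ STEPs, and Lemma 2.3 gives $O(n)$ moves. The output is an $\epsilon$-solution by Lemma 2.2.

**Case 2** Algorithm 2. Initially $t_1\le f^*<t_2$. The returned interval has $t_1'\le f^*$, since either $t_1'=t_1$ or there is a lower wall of credit $16n$. If $s'\ge n$, Lemma 2.2 applies to $P'$.

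If $s'<n$, Lemma 3.2 (2) gives $B'>n$. Then $t_2'\le f^*<t_2$, so the upper wall exists and Lemma 2.2 applies to it.

There are at most $2^{r^*-r}$ calls of rank $r$. By Lemmas 3.1 and 3.2 (2), the total number of rounds is at most
$$\sum_{r=1}^{r^*}2\cdot2^{r^*-r}\Big(1+\frac{2^r}\omega\Big)+8\cdot2^{r^*}=O(n),$$
because $r^*=O(\ell)=O(\omega)$. There are also at most $16n$ unit STEPs.

To count the moves, let $2^{r_1}=q$. Form one group from the targets of each call of rank $r_1$. Group the targets of each test made directly by a call of higher rank as in Lemma 2.3 (2). By Lemma 3.2 (3), all these groups satisfy the condition of Lemma 2.3 (1).

Consecutive groups within a single test contribute $O(n/(n\rho))=O(1/\rho)$ in total to $\sum\|c_{i+1}-c_i\|$. Charge every other pair of consecutive groups to the smallest call containing both. This call has rank $r>r_1$. It consists of at most two subcalls and two tests, so it is charged at most three times. These pairs contribute at most
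$$\sum_{r>r_1}3\cdot\frac{16n}{2^r}\cdot7\sqrt{\frac{2^r}n}=O(\sqrt{n/q})=O(1/\rho).$$
Lemma 2.3 (1) now gives $O(n)$ moves. $\square$

## 4. Resisting Problems and the Lower Bound

The notation of this section is independent of Sections 2 and 3. Let $L=1$ and $D=K$, where $K$ exceeds a large absolute constant. We construct problems with a fixed linear objective and one constraint $g$, belonging to $J_1$, for which a $1$-solution is hard to find.

The construction has $S$ *stages* of $T$ queries each, and a height $H$. We choose them as follows.

- Either $S=1$ or $S=\lfloor\frac1{16}\log_2K\rfloor$.
- Either $H=0$, or $H$ is the largest number $2^J-1\le\frac1{24}\log_2K$. In the second case we may assume $J\ge7$.
- $T$ is the largest multiple of $2^H$ not exceeding $\kappa K\sqrt{(H+1)/S}$, where $\kappa>0$ is a small absolute constant.

Put
$$W=2^{2S+3H}\le K^{1/4},\quad \mu=2W,\quad \gamma=4^{-H},\quad \delta_r=\frac{r+1}{512\,T},\quad M=2^{S(2^H-1)}.$$
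Write the points of $\mathbb R^M\times\mathbb R^{2ST+2}$ as $x=(\mu p,u)$. Define
$$X=\{x\mid p\ge0,\ \|x\|\le K/2\},\quad x^0=(6\mu e_M,0),\quad f(x)=\sum_{a=1}^M\beta^ap_a,\quad \beta=11\cdot4^HW.$$

We call the coordinates $a$ of $p$ *switches*. Raising a switch lowers the constraint, at a cost in the objective.

The constraint will be the Moreau envelope
$$e\psi(x)=\min_{x'}\{\psi(x')+\tfrac12\|x'-x\|^2\}$$
of a maximum $\psi$ of finitely many affine functions. The envelope is convex, has a $1$-Lipschitz gradient, and satisfies $e\psi\le\psi$. The minimizer $x'$ is unique, and $\nabla e\psi(x)=x-x'\in\partial\psi(x')$.

For $1\le r\le H$, divide the $T$ query times of a stage into consecutive *blocks of rank $r$*, of length $2^{r-H}T$. The oracle keeps the following data:

- a number $c$;
- disjoint sets of switches $G_1,\dots,G_{H+1}$, whose members are called *present* and have slopes $\sigma_a>0$;
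- numbers $q_r,Z_r$ for $1\le r\le H$;
- an interval $(a_-,a_+)$.

When no block of rank $r\le H$ is open, $G_r=\emptyset$ and $q_r=Z_r=0$. Initially $c=5$, $G_{H+1}=\{M\}$, $\sigma_M=1$ and $(a_-,a_+)=(0,M)$. At every moment these data define
$$Y_0=0,\qquad Y_r=q_r+\max\{Y_{r-1},Z_r\},$$
$$A_r(p)=c-Y_r-\sum_{l>r}\sum_{a\in G_l}\sigma_ap_a\quad(0\le r\le H),\qquad \Gamma=\max_{0\le r\le H}A_r.$$

Fix a deterministic method making at most $ST$ queries. By adding queries at $x^0$, we may assume that it makes exactly $ST$. At time $k$ the oracle acts as follows.

**Step 1** (opening) Open the blocks beginning at $k$, in decreasing order of rank. A block of rank $r$ receives its *own switch* $a=(a_-+a_+)/2$ and remembers $a_+$. Set $a_+:=a$, $G_r:=\{a\}$ and $\sigma_a:=q_r:=\gamma$.

**Step 2** (answer) Let the query be $x_k=(\mu p,u_k)$. Its *type* is the largest $r\in\{1,\dots,H\}$ with $\sum_{a\in G_r}p_a\ge2^{-r-1}$, and is $r=0$ if there is none. Choose $w_k$ orthogonal to $u_1,\dots,u_k,w_1,\dots,w_{k-1}$, with $\|w_k\|^2=\delta_r$. Using the current data, define
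$$\psi_k(x)=\max_{l\le r}A_l(p)+w_k^Tu,\qquad \psi^k=\max_{i\le k}\psi_i.$$
Answer with the values and gradients of $f$ and $e\psi^k$ at $x_k$. Declare the time $k$ *live*.

**Step 3** (update) If $r=0$, subtract $\delta_0$ from $c$. Otherwise add $2\delta_r$ to $q_r$, and add $2^{r+1}\delta_r$ to every slope in $G_r$.

**Step 4** (closing) Close the blocks ending at $k$, in increasing order of rank. For a block $v$ of rank $r$, record $Y(v)=Y_r$ and $q(v)=q_r$. Let $U(v)$ be the number of live times in $v$ of type less than $r$.

- If $Y(v)\le U(v)/T$, *erase* $v$. Subtract $Y(v)$ from $c$, declare these $U(v)$ times dead, and discard the switches of $G_r$. Set $a_-$ to the own switch of $v$, and $a_+$ to the value remembered by $v$.
- Otherwise transfer the switches of $G_r$ to $G_{r+1}$. If $r<H$, also set $Z_{r+1}:=\max\{Z_{r+1},Y(v)\}$ and add $q(v)/2$ to $q_{r+1}$.

In both cases reset $G_r,q_r,Z_r$.

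**Step 5** (restart) Suppose that $k$ ends a stage other than the last. If some constraint value answered so far exceeds $1$, stop early. Otherwise double all present slopes and set $c:=5$.

Let $\bar x=(\mu\bar p,\bar u)$ be the output of the method, or $x^0$ if we stopped early. Choose a unit vector $w_\infty$ orthogonal to $\bar u$ and to all $u_k,w_k$. With the final data, define
$$\psi_\infty(x)=c-\sum_{a\in G_{H+1}}\sigma_ap_a+w_\infty^Tu,\qquad \psi=\max\{\psi_\infty,\max_k\psi_k\},\qquad g=e\psi.$$

**Lemma 4.1** *The following hold throughout the construction.*

(1) $3\le c\le5$.

(2) *All slopes are at least $\gamma$, and their sum is at most $W$. Moreover, $\sigma_a\le2^rq_r$ for $a\in G_r$ and $r\le H$.*

(3) *The endpoints $a_-<a_+$ are integers. All discarded switches are at most $a_-$, and all present switches are at least $a_+$.*

(4) *Steps 1, 3 and 4 do not increase $\Gamma(p)$ for any $p\ge0$.*

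**Proof** (1) In one stage, Step 3 subtracts at most $T\delta_0\le1$ from $c$. Erasures subtract at most $1$, since each time dies at most once.

(2) The bound $\sigma_a\le2^rq_r$ holds at opening and is preserved by Steps 3 and 4. Also $q_r\le2^H\gamma+2T\delta_H\le2^H$ when $H\ge1$. So every slope is at most $2^S4^H$, including the doublings. At most $2^{S+H}$ switches are used, and slopes never decrease.

(3) After $i$ openings, the length of the interval is a power of two and is at least $M2^{-i}$. Hence all midpoints used are integers. While a block $v$ is open, the interval stays below its own switch. When $v$ is erased, the remaining switches are exactly those that were present before $v$ was opened. The assertion follows by induction.

(4) Steps 1 and 3 increase no $A_l$. When a block of rank $r$ is closed, all lower ranks are already closed.

If the block is erased, the new $A_l$ with $l\le r$ equal the old $A_r$. For $l>r$, the number $Y_l$ falls by at most $Y(v)$, while $c$ falls by $Y(v)$.

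If it is not erased, the new $A_l$ with $l\le r$ equal the old $A_0$. For $l>r$, the number $Y_l$ does not decrease and the sum in $A_l$ is unchanged. $\square$

**Lemma 4.2** *Every answer agrees with the value and gradient of $g$ at the query.*

**Proof** Let $x_k'=(\mu p',u')$ be the minimizer defining $e\psi^k(x_k)$, and let $r$ be the type of $k$. The vector $x_k-x_k'$ is a convex combination of gradients of the affine pieces of $\psi^k$. Therefore
$$p'\ge p,\qquad \|p'-p\|_1\le W/\mu^2\le2^{-H-1},\qquad w_k^Tu'\ge-\delta_r,$$
and $w_i^Tu'=0$ for all $i>k$, including $i=\infty$.

Step 3 lowers $A_l(p')$ by at least $\delta_r$ for every $l\le r$. For $r<l\le H$, the definition of the type gives $\sum_{a\in G_l}p'_a\le2^{-l}$. Hence, after Step 3,
$$A_l(p')-A_{l-1}(p')=\sum_{a\in G_l}\sigma_ap'_a-(Y_l-Y_{l-1})\le q_l-q_l=0.$$
It follows that, after Step 3,
$$\Gamma(p')\le\psi^k(x_k').\tag{4.1}$$

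By Lemma 4.1 (4), only a restart could destroy (4.1). Just before a restart, $\Gamma=c-\Pi$, where $\Pi(p)=\sum_{a\in G_{H+1}}\sigma_ap_a$. All answers so far are at most $1$, so
$$c-\Pi(p')\le\psi^k(x'_k)\le e\psi^k(x_k)\le1.$$
Thus $\Pi(p')\ge2$. The new value of $\Gamma(p')$ is
$$5-2\Pi(p')\le3-\Pi(p')\le c-\Pi(p').$$
So (4.1) holds at all later moments.

Consequently $\psi_i(x_k')\le\psi^k(x_k')$ for all $i>k$. We have $\psi\ge\psi^k$, with equality at $x_k'$. The two envelopes at $x_k$ therefore have the same minimizer, value and gradient. $\square$

**Lemma 4.3** *For each stage, the sum of $\|w_k\|^{-2}$ over the times of that stage which are live at its end is $O(T^2/(H+1))$.*

**Proof** For $H=0$ the sum is $512T^2$. Let $H=2^J-1$ with $J\ge7$. In this proof, "live" means live at the end of the stage.

A time of type $l$ is live exactly when no block of rank greater than $l$ containing it is erased. Let $U_l$ be the number of live times of type at most $l$. Call a block *kept* if neither it nor any block containing it is erased.

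Let $v$ have rank $r$ and halves $v',v''$, and let it contain $E(v)$ times of type $r$. Write $\hat Y,\hat q$ for the values $Y,q$ of a half, replaced by $0$ if that half is erased or if $r=1$. Then
$$Y(v)=q(v)+\max\{\hat Y(v'),\hat Y(v'')\},\qquad q(v)=\gamma+2\delta_rE(v)+\tfrac12(\hat q(v')+\hat q(v'')).$$
Write the maximum as the sum minus the minimum, and add these identities over the kept blocks of rank at most $r$. The $E(v)$ times of a kept block are live. We obtain
$$\sum\min\{\hat Y(v'),\hat Y(v'')\}\le\sum q(v)\le2^{1-H}+4\delta_rU_r.\tag{4.2}$$

Fix $l<r$ with $U_l>0$. Let $\nu(v)$ count the live times in $v$ of type at most $l$. If $v$ has rank greater than $l$ and $\nu(v)>0$, then $v$ is kept, and $Y(v)>U(v)/T\ge\nu(v)/T$. By (4.2),
$$\Sigma:=\sum_{l+2\le\operatorname{rank}v\le r}\min\{\nu(v'),\nu(v'')\}\le T(2^{1-H}+4\delta_rU_r).\tag{4.3}$$

Put $\Phi(s)=s\log_2s$, with $\Phi(0)=0$. The binary entropy of $\pi\in[0,1]$ is at most $2\pi+\log_2(1+2^{-2})<2\pi+\frac12$. Hence, for $s,s'\ge0$,
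$$\Phi(s+s')-\Phi(s)-\Phi(s')\le\tfrac12(s+s')+2\min\{s,s'\}.$$
Apply this to $\nu(v'),\nu(v'')$ and add over the blocks in (4.3). The left sides telescope to
$$\sum_{\operatorname{rank}v=r}\Phi(\nu(v))-\sum_{\operatorname{rank}v=l+1}\Phi(\nu(v))\ \ge\ U_l\log_2(2^{r-H}U_l)-U_l\log_2(2^{l+1-H}T).$$
Here we used Jensen's inequality for the first sum and the length of the blocks for the second. The right sides add up to $\frac12(r-l-1)U_l+2\Sigma$. Together with (4.3), this gives
$$\frac{U_l}T\Big(\frac{r-l-1}2-\log_2\frac T{U_l}\Big)\le2^{2-H}+\frac{r+1}{64}\cdot\frac{U_r}T.\tag{4.4}$$

Put $b_j=U_{2^j-1}/T$, and let $j_0$ be the least integer with $2^{j_0}\ge16J$. Then $7\le j_0\le J$. We show by downward induction that
$$b_j\le4^{j-J}\qquad(j_0\le j\le J).$$
This is clear for $j=J$. Suppose that it holds for $j+1$ and fails for $j$. Then $\log_2(1/b_j)\le2J\le2^j/8$. With $l=2^j-1$ and $r=2^{j+1}-1$, the bracket in (4.4) is at least $2^j/4$. Hence
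$$b_j\le2^{4-H-j}+b_{j+1}/8\le4^{j-J},$$
a contradiction.

Finally, grouping the live times by type,
$$\sum_{k\text{ live}}\|w_k\|^{-2}\le512T^2\Big(b_{j_0}+\sum_{j_0<j\le J}2^{1-j}b_j\Big)\le512T^2\big((32J)^24^{-J}+4\cdot2^{-J}\big).$$
This is $O(T^2/(H+1))$. $\square$

**Theorem 4.1** *Let $\epsilon/(LD^2)$ be below an absolute constant, and let $\epsilon\le\eta\le\infty$. For deterministic methods in unrestricted dimension,*
$$N_0(\epsilon,\eta)=\Omega\Big(\sqrt{LD^2(1/\epsilon+\ell/\eta)}\Big),\qquad N(\epsilon,\eta)=\Omega\Big(\sqrt{LD^2\ell\,(1/\epsilon+\ell/\eta)}\Big).$$
*These bounds hold already for a known linear objective and a single constraint.*

**Proof** We first check (H) for the constructed problem. We have $x^0\in X$, and $X$ lies within distance $K$ of $x^0$. Every affine piece of $\psi$ has slope at least $1$ on the switch $M$, so $g(x^0)\le-1$.

Define $x^*=(\mu p^*,u^*)$ as follows. Put $p_a^*=6/\gamma$ if $a$ is the own switch of an erased block, and $p^*_a=0$ otherwise. Put
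$$u^*=-6w_\infty-6\sum_{k\text{ live}}w_k/\|w_k\|^2.$$
If $k$ is live or $k=\infty$, then $\psi_k(x^*)\le5-6$. If $k$ died with a block $v$, its type is less than the rank of $v$. Every piece of $\psi_k$ then contains the own switch of $v$ with slope at least $\gamma$, and again $\psi_k(x^*)\le-1$. So $g(x^*)\le-1$.

By Lemma 4.3, for small $\kappa$ and large $K$,
$$\|x^*\|^2\le144W^4+36+O\big(ST^2/(H+1)\big)\le K^2/4.$$
Thus $x^*$ is feasible and (H) holds. If $H=0$, then $p^*=0$ and $f^*=0$, so the optimal value can be announced in advance.

Suppose now that $S=1$ or that the method is $1$-feasible. By Lemma 4.2, the construction does not stop early, and $\bar x$ is the output of the method on this problem. We show that it is not a $1$-solution.

Assume $f(\bar x)\le f^*+1$. By Lemma 4.1 (3),
$$f(\bar x)\le f(x^*)+1\le6\cdot4^H\sum_{1\le a\le a_-}\beta^a+1\le11\cdot4^H\beta^{a_-}.$$
Every present switch satisfies $a\ge a_-+1$, so $\bar p_a\le11\cdot4^H/\beta=1/W$. Hence $\psi_\infty(\bar x)\ge3-1=2$. Since $\|\nabla\psi_\infty\|^2\le\frac14+1$,
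$$g(\bar x)\ge e\psi_\infty(\bar x)=\psi_\infty(\bar x)-\tfrac12\|\nabla\psi_\infty\|^2>1.$$
So more than $ST=\Omega(K\sqrt{S(H+1)})$ queries are needed. We take $H=0$ for $N_0$ and $H=\Theta(\log K)$ for $N$, and rescale in two ways.

**Case 1** $\eta>\epsilon\ell$. Scale so that $L=\epsilon=1$, and take $S=1$. Then $K^2=LD^2/\epsilon$ in the original units. The lower bounds are $\Omega(\sqrt{LD^2/\epsilon})$ and $\Omega(\sqrt{LD^2\ell/\epsilon})$. They suffice because $\ell/\eta<1/\epsilon$.

**Case 2** $\eta\le\epsilon\ell$. Scale so that $L=\eta=1$, and take $S=\Theta(\log K)$. Then $K^2=LD^2/\eta$ in the original units, $\log K=\Theta(\ell)$, and every $\epsilon$-solution is a $1$-solution. The lower bounds are $\Omega(\sqrt{LD^2\ell/\eta})$ and $\Omega(\ell\sqrt{LD^2/\eta})$. They suffice because $1/\epsilon\le\ell/\eta$. $\square$

**Remark** (1) Suppose that (H) holds with $g_j+\eta$ in place of $g_j$ for $j\in J_1$. Applied to this tightened problem, our algorithms satisfy the original constraints of $J_1$ exactly at every query. The objective value returned exceeds the tightened optimum by at most $\epsilon$.

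(2) The problems with $H=0$ have gradients bounded by $LD$ and a strictly feasible minimizer, so their multiplier is zero. The cost of feasibility is therefore not caused by large multipliers. The problems with $H>0$ use very large objective coefficients and dimensions. We do not claim that the bound for $N$ is sharp when these are restricted, and we do not treat randomized methods.

(3) Only queries are counted. Unlike the explicit directions of [2], our steps require projections onto the intersection of $X$ with known half-spaces.
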